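# A Lower Bound for Pseudo-time POD by Its First Few Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-time Proper Orthogonal Decomposition (POD) of Wei, Xiong, Zhang and Zhang reduces a stationary equation $u=\mathcal Rf$ by taking $M$ steps of an artificial evolution and compressing the states and difference quotients into $n$ modes. Let $\mathcal R$ be compact, self-adjoint and positive definite, let the data be exact, and let the steps be exact or backward Euler steps of equal length $\tau$. We prove that, for every source and all $M$ and $n$, any approximation of $u$ or of $f$ from the POD space is matched or improved, in all spectral coefficients at once, by a combination of the first $n+3$ snapshots. If $\|\mathcal R\|\le 1/(1+\tau)$, the first $n+2$ suffice, and for every even $n$ an example shows that $n+1$ do not. We also bound from below the error of the separate source space proposed as an extension of the method. For the Poisson equation in a ball with a constant source and a fixed horizon, that error is at least $c/n$, however many snapshots are used.

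## 1 Introduction

Elliptic source identification and deconvolution both lead to a linear operator equation $u=\mathcal Rf$ with $\mathcal R$ compact. Iterative solvers apply $\mathcal R$ many times, which makes a low-dimensional surrogate attractive.

For evolution problems, such surrogates are commonly built by POD. Kunisch and Volkwein [3] added difference quotients to the snapshots, and Koc et al. [4] established their role in pointwise error bounds. The method owes its efficiency to the rapid decay of the eigenvalues of parabolic Gramians; see [5].

Building on [2], Wei, Xiong, Zhang and Zhang [1] carried this approach over to stationary equations. With $\mathcal A=\mathcal R^{-1}$ and a measurement $m$ of $u$, they take $M$ steps of
$$\tilde u_t+\mathcal A\tilde u=m,\qquad \tilde u(0)=0,\qquad 0<t\le T,\tag{1.1}$$
and seek both $u$ and $f$ in the span $V_{pod}$ of the first $n$ POD modes. For exact data and a source with a finite eigenfunction expansion, their estimate [1, Theorem 2.5] consists of a discretization error, a term of order $e^{-\mu_1T}$ and a term of order $\sqrt\rho$. Here $\mu_1=1/\|\mathcal R\|$, and $\rho$ is the sum of the discarded POD eigenvalues. As a possible improvement, they propose a separate space $V^f_{pod}$ for the source, generated by
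$$\tilde f_t+\mathcal R\tilde f=m,\qquad \tilde f(0)=0.\tag{1.2}$$
Their experiments use 400 or 500 steps to obtain at most 12 modes. This raises the question of what the long trajectory and its compression can gain.

In this paper we answer that question for exact data, source by source. We assume that $\mathcal R$ is self-adjoint and positive definite, and that the steps, of length $\tau=T/M$, are exact or backward Euler steps. Put $N=n+2$ if $\mu_1\ge1+\tau$, and $N=n+3$ otherwise.

- Every approximation of $u$ or $f$ from $V_{pod}$ is matched or improved in each spectral coefficient by a combination of the first $N$ snapshots (Theorem 2.5). For even $n$, this fails with $n+1$ snapshots, even when $\mu_1\ge1+\tau$ (Example 4.1).
- For backward Euler, the error in $u$ is always at least an explicit multiple of $\sqrt\rho$ (Theorem 2.7).
- The space $V^f_{pod}$ approximates $f$ no better than $N$ Krylov vectors of $\mathcal R$, up to the factor $e^{-T/\mu_1}$ (Theorem 2.8). It can be far worse than the space it is meant to replace (Theorem 3.1).

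Early snapshots and Krylov vectors have been considered as alternatives to POD before. Walkington, Weber and Zhang [6] replace parabolic snapshots by a Krylov sequence. Luneau [7] numerically compares POD spaces with the spans of the oldest and newest snapshots in augmented Krylov solvers. We know of no earlier inequality between a truncated POD space and its first snapshots that holds for each source.

The closest mathematical results come from total positivity. Borosh, Chui and Smith [8] and Smith [9] showed that a member of a Descartes system is best approximated by its nearest neighbours in the system. Their results compare subsets, whereas POD modes mix all the snapshots. Gantmacher and Krein [10] bounded the sign changes of eigenvectors of totally positive matrices, and Grussler, Damm and Sepulchre [11] applied the same compound-matrix technique to balanced truncation. We use both ideas. The obstacle is that the Gramian in [1] is a sum over states and difference quotients, and sums do not preserve total positivity in general. Lemma 2.2 shows that this particular sum is the Gramian of a single sign-regular family.

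Section 2 proves the lower bounds. Section 3 applies them to the two problem classes of [1], Section 4 gives examples on sharpness, and Section 5 concludes.

## 2 Linear Operator Equation

Let $X$ be a real Hilbert space of finite or infinite dimension. The following assumption holds throughout.

**Assumption 2.1.** The operator $\mathcal R$ is compact, self-adjoint and positive definite. Thus $\mathcal A=\mathcal R^{-1}$ has eigenvalues $0<\mu_1\le\mu_2\le\cdots$ and an orthonormal eigenbasis $\{\phi_k\}$.

The data are called *exact* if $m=u=\mathcal Rf$ with $f\in X$. No finite expansion of $f$ is assumed.

### 2.1 Pseudo-Time Scheme

Let $s(r)=e^{-\tau r}$ for exact steps and $s(r)=(1+\tau r)^{-1}$ for backward Euler. The former are analysed in [1], and the latter are used in its experiments. Both flows have states of the form
$$y_j=(I-Z^j)\bar y,\qquad j\ge0 .$$
For (1.1), $Z=s(\mathcal A)$ and $\bar y=\mathcal Rm$. For (1.2), which we consider only with exact data, $Z=s(\mathcal R)$ and $\bar y=f$.

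Projecting onto the eigenspaces of $\mathcal A$, we write
$$\bar y=\sum_{k=1}^L\beta_ke_k,\qquad \beta_k>0,\qquad \mathcal Ae_k=\nu_ke_k,\qquad \nu_1<\nu_2<\cdots,$$
with orthonormal $e_k$ and $L\le\infty$. Then $Ze_k=z_ke_k$, where the numbers $z_k\in(0,1)$ are strictly monotone.

Put $\bar\partial y_j=(y_j-y_{j-1})/\tau$ and
$$G\psi=\sum_{j=1}^M\big[(y_j,\psi)y_j+(\bar\partial y_j,\psi)\bar\partial y_j\big].\tag{2.1}$$
The POD eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal modes $\psi_i$ are the eigenpairs of $G/(2M+1)$, an operator of rank $\min(L,M)$. For $1\le n\le\min(L,M)$, let
$$V_n=\operatorname{span}\{\psi_1,\dots,\psi_n\},\qquad \rho=\sum_{i>n}\lambda_i,\qquad N=\begin{cases}n+2,&\mu_1\ge1+\tau,\\ n+3,&\text{otherwise.}\end{cases}$$
We write $V_n=V_{pod}$ for (1.1) and $V_n=V^f_{pod}$ for (1.2).

### 2.2 Sign Structure of the POD Basis Functions

Let $S(\gamma)$ be the number of sign changes of a sequence $\gamma$, with zeros ignored, and let $W$ denote the Wronskian. We use three classical facts; see [12, Chapter XI] and [13, Part Five].

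- **(F1)** Let $g_1,\dots,g_l$ be smooth on an interval, with $W(g_1,\dots,g_i)>0$ for all $i\le l$. Then $\det[g_p(t_q)]>0$ whenever $t_1<\dots<t_l$. If these Wronskians are only assumed to have no zeros, the determinant is nonzero.
- **(F2)** A nontrivial finite sum $\sum_k\gamma_ke^{a_kt}$ with strictly monotone $a_k$ has at most $S(\gamma)$ real zeros, counted with multiplicity. This includes Descartes' rule for the positive zeros of a polynomial.
- **(F3)** Multiplying a nonzero polynomial by $z-\zeta$, with $\zeta>0$, raises the number of sign changes of its coefficients by at least one.

Let $r_1>\dots>r_l>0$, and let $\chi$ be positive on $(0,\infty)$ with all derivatives nonnegative. Then $W(e^{-r_1t},\dots,e^{-r_lt})>0$ by Vandermonde's formula, and for $t>0$,
$$W(e^{-r_1t},\dots,e^{-r_lt},\chi)=W(e^{-r_1t},\dots,e^{-r_lt})\prod_{i=1}^l\Big(\frac d{dt}+r_i\Big)\chi>0.\tag{2.2}$$

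**Lemma 2.2.** *There are vectors $\xi_1,\dots,\xi_M$ in the span of the snapshots such that $G\psi=\sum_j(\xi_j,\psi)\xi_j$, and all minors of the $L\times M$ matrix $\Xi=[(\xi_j,e_k)]_{k,j}$ are nonzero, with a sign depending only on their order.*

*Proof.* Define $\theta>0$ by $2\cosh\theta=2+\tau^2$, and put $\sigma_j=\sinh(j\theta)$. For real numbers $\Phi_0=0,\Phi_1,\dots,\Phi_M$ we have the discrete Picone-type identity
$$\sum_{j=1}^M\big[\tau^2\Phi_j^2+(\Phi_j-\Phi_{j-1})^2\big]=\sum_{j=1}^{M-1}\sigma_j\sigma_{j+1}\Big(\frac{\Phi_j}{\sigma_j}-\frac{\Phi_{j+1}}{\sigma_{j+1}}\Big)^2+\sigma_M(\sigma_{M+1}-\sigma_M)\Big(\frac{\Phi_M}{\sigma_M}\Big)^2 .$$
It follows by comparing coefficients, using $\sigma_{j-1}+\sigma_{j+1}=(2+\tau^2)\sigma_j$. Taking $\Phi_j=(y_j,\psi)$ gives the required form of $G$. Here $\xi_j$ is a positive multiple of $y_j/\sigma_j-y_{j+1}/\sigma_{j+1}$ for $j<M$, and $\xi_M$ is a positive multiple of $y_M/\sigma_M$.

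Write $z_k=e^{-\theta r_k}$. Up to positive row and column factors, the entries of $\Xi$ are
$$\int_{I_j}h(t,r_k)\,dt,\qquad h(t,r)=-\frac{\partial}{\partial t}\,\frac{1-e^{-rt}}{\sinh t},$$
where $I_j=(j\theta,(j+1)\theta)$ for $j<M$ and $I_M=(M\theta,\infty)$. It suffices to show that $\det[h(t_p,r_q)]\ne0$ for all $0<t_1<\dots<t_l$ and all $r_1>\dots>r_l>0$. Indeed, this determinant then has constant sign by connectedness, and the minors are obtained by integrating it.

Suppose that it vanishes. Then there is a nontrivial $\Phi(t)=\sum_q\gamma_q(1-e^{-r_qt})$ such that $(\Phi/\sinh t)'$ has $l$ positive zeros. The function $H=\Phi'\tanh t-\Phi$ satisfies
$$\Big(\frac{\Phi}{\sinh t}\Big)'=\frac{\cosh t}{\sinh^2t}\,H,\qquad H(0)=0,\qquad H'=\sinh t\,\Big(\frac{\Phi'}{\cosh t}\Big)'.$$
By Rolle's theorem, $(\Phi'/\cosh t)'$ has $l$ positive zeros. It is a nontrivial combination of the functions $g_q=(e^{-r_qt}/\cosh t)'$. But (2.2) gives
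$$W(g_1,\dots,g_i)=\pm(\cosh t)^{-i-1}\,W(e^{-r_1t},\dots,e^{-r_it},\cosh t)\neq0\qquad(t>0,\ i\le l),$$
which contradicts (F1). ∎

**Theorem 2.3.** *For either flow, $\lambda_n>\lambda_{n+1}$, and every $v\in V_n$ can be written as*
$$v=\sum_{j=1}^Ma_jy_j=\sum_{j=1}^Mc_j\bar\partial y_j,\qquad S(c)\le S(a)\le N-1 .$$

*Proof.* We first follow the argument of Gantmacher and Krein. By Lemma 2.2 and the Cauchy–Binet formula, all $n\times n$ minors of $\Xi^\top\Xi$ are positive. If $L=\infty$, they are convergent series of positive terms.

Apply Perron's theorem to the matrix of these minors, the $n$th compound of $\Xi^\top\Xi$. Its largest eigenvalue is the product of the $n$ largest eigenvalues of $\Xi^\top\Xi$. This product is positive and simple, so $\lambda_n>\lambda_{n+1}$. The corresponding eigenvector consists of the $n\times n$ minors of the matrix $U$ of the first $n$ eigenvectors of $\Xi^\top\Xi$. These minors therefore have one strict sign.

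By Cauchy–Binet, the same is true of the $n\times n$ minors of $\Psi=\Xi U$, whose columns span $V_n$ in the coordinates $e_k$. It follows that
$$S\big(((\psi,e_k))_k\big)\le n-1\qquad\text{for all }\psi\in V_n.\tag{2.3}$$
Otherwise, select $n+1$ rows on which $\psi$ alternates strictly. The determinant of $[\psi,\Psi]$ on these rows is zero, yet all terms of its expansion along the first column have the same strict sign.

Now write $v=G\psi$ with $\psi\in V_n$. Put $\alpha_k=\beta_k(\psi,e_k)$, a summable sequence, and
$$\Phi_j=(y_j,\psi)=\sum_k\alpha_k(1-z_k^j).$$
Collecting the coefficients of $y_j$ in (2.1) gives, for $1\le j<M$,
$$a_j=\Phi_j-\frac{\Phi_{j+1}-2\Phi_j+\Phi_{j-1}}{\tau^2}=\sum_k\alpha_k+\sum_k\alpha_k\,\epsilon(z_k)\,z_k^{j-1},\qquad \epsilon(z)=\frac{(1-z)^2}{\tau^2}-z.\tag{2.4}$$
Since $\epsilon$ decreases on $(0,1)$, multiplication by $\epsilon(z_k)$ adds at most one sign change to $\alpha$.

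It adds none if $\mu_1\ge1+\tau$. Indeed, $\epsilon(s(r))$ has the sign of $r^2-\tau r-1$ for backward Euler, and of $2\sinh(\tau r/2)-\tau$ for exact steps. Both expressions are positive for $r\ge1+\tau$, which covers (1.1). Both are negative for $0<r\le1/(1+\tau)$, which covers (1.2); for the second, use $2\sinh(\tau r/2)<e^{\tau r}-1\le\tau$.

The constant term in (2.4) corresponds to the node $z=1$, which lies beyond all $z_k$, and adds at most one more sign change. By (2.3) and (F2),
$$S(a_1,\dots,a_{M-1})\le N-2.$$
If $L=\infty$, apply this to truncations of the second sum in (2.4) and pass to the limit, which cannot increase $S$. Appending $a_M$ gives $S(a)\le N-1$. Finally, $c_j=\tau\sum_{i\ge j}a_i$, and taking tail sums does not increase $S$. ∎

### 2.3 Lower Bounds for the POD Method

Functions $\chi_0,\dots,\chi_M$ form a *Descartes system* on an open interval $I$ if all determinants $\det[\chi_{j_p}(r_q)]$, with increasing indices and increasing points, are nonzero with a sign depending only on their order. The next lemma extends Smith's improvement theorem [9] from sparse coefficient vectors to vectors with few sign changes.

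**Lemma 2.4.** *Let $\chi_0,\dots,\chi_M$ be a Descartes system on $I$, let $1\le N\le M$, and let $c\in\mathbb R^M$ satisfy $S(c)\le N-1$. Then there is $c'\in\mathbb R^N$ such that*
$$\Big|\chi_0-\sum_{j=1}^Nc'_j\chi_j\Big|\le\Big|\chi_0-\sum_{j=1}^Mc_j\chi_j\Big|\qquad\text{everywhere on }I .$$

*Proof.* We begin by recalling Smith's comparison. Fix $N$ distinct nodes and a further point $r$. For an $N$-element set $J\subset\{1,\dots,M\}$, let $\pi_J$ be the element of $\chi_0+\operatorname{span}\{\chi_j:j\in J\}$ that vanishes at the nodes. With $J_0=\{1,\dots,N\}$, we claim that
$$|\pi_J(r)|\ge|\pi_{J_0}(r)|.\tag{2.5}$$

Suppose a nontrivial combination $\sum_{p=0}^N\gamma_p\chi_{j_p}$, with $j_0<\dots<j_N$, vanishes at the nodes. By Cramer's rule, its value at $r$ has the strict sign $\delta(-1)^p\operatorname{sgn}\gamma_p$ for each $p$, where $\delta=\pm1$ depends only on $r$ and the nodes. Hence $\delta\pi_J(r)>0$, and the $p$th element of $J$ carries a coefficient of sign $(-1)^p$.

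If $J\ne J_0$, some element $j\ge2$ of $J$, say the $p$th, has $j-1\notin J$. Replace it by $j-1$ to obtain $J'$. The difference $\pi_J-\pi_{J'}$ involves the $N+1$ indices in $J\cup J'$. Among them, $j$ has position $p$ counted from zero, and its coefficient is unchanged. Thus $\delta\pi_J(r)>\delta\pi_{J'}(r)>0$, and iteration proves (2.5).

Next fix points $r_0<\dots<r_N$. Let $D^J$ be the absolute determinant of $(\chi_0,(\chi_j)_{j\in J})$ at these points. Let $D_i^J$ be that of $(\chi_j)_{j\in J}$ at the points other than $r_i$. With those points as nodes, $|\pi_J(r_i)|=D^J/D_i^J$. Therefore (2.5) gives
$$D_i^J\le\ell_iD^J,\qquad \ell_i:=D_i^{J_0}/D^{J_0}.$$

Split $\{1,\dots,M\}$ into $N$ nonempty consecutive blocks $B_p$, on each of which $c$ has no sign change. Put $\eta_p=\sum_{j\in B_p}|c_j|\chi_j$. If $c$ vanishes on $B_p$, let $\eta_p$ instead be any $\chi_j$ with $j\in B_p$. Then $\pi=\chi_0-\sum_jc_j\chi_j$ lies in $\chi_0+\operatorname{span}\{\eta_p\}$, so at the chosen points
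$$\det[\chi_0,\eta_1,\dots,\eta_N]=\det[\pi,\eta_1,\dots,\eta_N].$$
Expand both sides multilinearly in the $\eta_p$, and expand the right side along its first column. This gives weights $\omega_J\ge0$, not all zero, with
$$\sum_J\omega_JD^J\le\sum_i|\pi(r_i)|\sum_J\omega_JD_i^J\le\sum_i\ell_i|\pi(r_i)|\sum_J\omega_JD^J .$$
Hence $\sum_i\ell_i|\pi(r_i)|\ge1$.

As $c'$ varies, the values $v_i$ of $\chi_0-\sum_{j\le N}c'_j\chi_j$ at the points $r_i$ fill a hyperplane $\sum_i(-1)^i\ell_iv_i=\pm1$. By the last inequality, this hyperplane meets the box $|v_i|\le|\pi(r_i)|$. Thus any $N+1$ of the closed convex sets
$$C_r=\Big\{c'\in\mathbb R^N:\ \Big|\chi_0(r)-\sum_{j\le N}c'_j\chi_j(r)\Big|\le|\pi(r)|\Big\},\qquad r\in I,$$
have a common point. Any $N$ of them have compact intersection. By Helly's theorem, all of them have a common point. ∎

We can now prove the main result. For the flow (1.1), let $Y_l=\operatorname{span}\{y_1,\dots,y_l\}$. This space depends on $\tau$, but not on the length of the trajectory.

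**Theorem 2.5.** *Let $m\in X$ and $\kappa\in\{0,1\}$, and use exact or backward Euler steps. For every $v\in V_{pod}$ there is $w\in Y_N$ such that*
$$\big|\mu_k^\kappa(m,\phi_k)-(w,\phi_k)\big|\le\big|\mu_k^\kappa(m,\phi_k)-(v,\phi_k)\big|\qquad\text{for all }k.\tag{2.6}$$
*In particular, for exact data,*
$$\operatorname{dist}(u,V_{pod})\ge\operatorname{dist}(u,Y_N),\qquad \operatorname{dist}(f,V_{pod})\ge\operatorname{dist}(f,Y_N)\tag{2.7}$$
*in every norm $\|\mathcal A^a\cdot\|$ with $a\in\mathbb R$, infinite distances being allowed.*

*Proof.* If $N>M$, take $w=v$. Otherwise, observe that
$$\bar\partial y_j=\chi_j(\mathcal A)m,\qquad \chi_j(\mu)=s(\mu)^{j-1}\,\frac{1-s(\mu)}{\tau\mu},$$
and put $\chi_0(\mu)=\mu^\kappa$. In the variable $r=-\log s(\mu)\in(0,\infty)$, we have
$$\chi_j=e^{-jr},\quad\mu=\frac{e^r-1}{\tau}\quad\text{(backward Euler)},\qquad\quad \chi_j=\int_{j-1}^je^{-tr}dt,\quad\mu=\frac r\tau\quad\text{(exact steps)}.$$
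In all cases $\chi_0$ is a positive function of $r$ with nonnegative derivatives.

Let $t_1>\dots>t_l>0$. By (2.2) and (F1), both $(e^{-t_1r},\dots,e^{-t_lr})$ and $(e^{-t_1r},\dots,e^{-t_{l-1}r},\chi_0)$ have positive determinants at increasing points. For backward Euler take integer $t_p$, and for exact steps integrate over the $t_p$. In either case, $\chi_0,\dots,\chi_M$ is a Descartes system.

By Theorem 2.3, $v=\sum_jc_j\chi_j(\mathcal A)m$ with $S(c)\le N-1$. Take $c'$ from Lemma 2.4 and set $w=\sum_{j\le N}c_j'\bar\partial y_j$. This proves (2.6). For exact data, $\kappa=0$ gives the first inequality in (2.7) and $\kappa=1$ gives the second. ∎

**Remark 2.6.** The comparison applies to computable approximations. With $a=1/2$, it shows that the Galerkin solution in $Y_N$ has an energy error no larger than that of the POD–Galerkin solution. For arbitrary, possibly noisy, $m\in X$, dividing (2.6) with $\kappa=1$ by $\mu_k$ gives
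$$\min_{w\in Y_N}\|\mathcal Rw-m\|\le\min_{v\in V_{pod}}\|\mathcal Rv-m\| .$$
If the difference quotients are omitted from (2.1), Theorem 2.5 holds with $N=n$. In that case take $\xi_j=y_j$, whose minors reduce to generalized Vandermonde determinants, and apply the argument for (2.3) to $U$ to obtain $S(a)\le n-1$.

The next result shows that a term of order $\sqrt\rho$ is necessary for each individual source.

**Theorem 2.7.** *For backward Euler and exact data,*
$$\operatorname{dist}(u,V_{pod})\ge\big(\sqrt{T+2\mu_1}-\sqrt T\big)\sqrt{2T\rho}.$$

*Proof.* Let $\mathcal Q$ be the orthogonal projection onto $V_{pod}^\perp$. Put $e=\|\mathcal Qu\|$ and $\hat\rho=\tau(2M+1)\rho\ge2T\rho$. The vectors $p_j=Z^ju$ satisfy, for $j\ge1$,
$$p_j=\bar\partial y_j,\qquad \mathcal Ay_j=u-p_j,\qquad \tau\mathcal Ap_j=p_{j-1}-p_j.$$
Expanding in the POD modes gives
$$\tau\sum_{j=1}^M\big[(\mathcal Ay_j,\mathcal Qy_j)+(\mathcal Ap_j,\mathcal Qp_j)\big]=\tau(2M+1)\sum_{i>n,\ \lambda_i>0}\lambda_i(\mathcal A\psi_i,\psi_i)\ge\mu_1\hat\rho .$$
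On the other hand, telescoping and the Cauchy–Schwarz inequality give
$$\sum_j(y_j-y_{j-1},\mathcal Qy_j)\ge0,\qquad \sum_j(p_{j-1}-p_j,\mathcal Qp_j)\le\frac{e^2}2,\qquad \tau\sum_j(u,\mathcal Qy_j)\le e\sqrt{T\hat\rho}.$$
Hence $\mu_1\hat\rho\le e\sqrt{T\hat\rho}+e^2/2$. Solving for $e$ proves the claim. ∎

### 2.4 Comparison with Krylov Subspaces

For $g\in X$, define
$$E_l(g)=\min\{\|p(\mathcal R)g\|:\ p\text{ a polynomial},\ \deg p\le l,\ p(0)=1\}.$$
Thus $E_l(f)$ is the distance from $f$ to the Krylov space $\operatorname{span}\{u,\mathcal Ru,\dots,\mathcal R^{l-1}u\}$.

**Theorem 2.8.** *Let the data be exact.*

*(a) For exact or backward Euler steps, $\operatorname{dist}(f,V^f_{pod})\ge E_N(e^{-T\mathcal R}f)\ge e^{-T/\mu_1}E_N(f)$.*

*(b) For backward Euler, $\operatorname{dist}(f,V_{pod})\ge E_{N+1}(e^{-(N/\tau)\mathcal R}f)$.*

*(c) If $K\le L$ and $\nu_1+\dots+\nu_K\ge t\ge0$, then $E_l(e^{-t\mathcal R}f)\ge E_{l+K}(f)$ for every $l$.*

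*Proof.* (a) We may assume $L>N$, since otherwise the lower bounds vanish. If $N>M$, replace $N$ by $M$; this strengthens the claim and preserves $S(a)\le N-1$.

Given $v\in V^f_{pod}$, take $a$ from Theorem 2.3, so that $v=\sum_ja_j(I-Z^j)f$. Form $N$ block sums of the polynomials $1-z^j$, as in Lemma 2.4, and let $\mathcal F$ be their span. Then $\dim\mathcal F=N$ and $v=F(Z)f$ for some $F\in\mathcal F$.

For every $F\in\mathcal F$, the coefficients of $F$ and of $1-F$ have at most $N$ sign changes. Since $F(1)=0$, a nonzero $F$ has at most $N-1$ zeros in $(0,1)$, counted with multiplicity. Let $\pi\in1-\mathcal F$ minimize $\|\pi(Z)f\|$. Then $\|f-v\|\ge\|\pi(Z)f\|$, and
$$\sum_k\beta_k^2\,\pi(z_k)F(z_k)=0\qquad\text{for all }F\in\mathcal F.\tag{2.8}$$

We claim that $\pi$ has $N$ distinct zeros in $(0,1)$. Suppose not, and note that all $z_k$ lie in $[z_1,1)$. Choose a nonzero $F\in\mathcal F$ with $N-1$ prescribed zeros: the zeros of $\pi$ of odd order in $[z_1,1)$, and further points in $(0,z_1)$. These zeros are simple, and $F$ has no others in $(0,1)$. So $\pi F$ has one sign on $[z_1,1)$ and vanishes there at fewer than $L$ points, contradicting (2.8).

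Write $N$ of the zeros as $s(r_1),\dots,s(r_N)$ with $r_i>0$. Since $\pi(1)=1$,
$$\pi(z)=q(z)\prod_{i=1}^N\frac{z-s(r_i)}{1-s(r_i)},\qquad q(1)=1,\qquad\deg q\le M-N.$$
By (F3), $q$ has nonnegative coefficients, so $q(z)\ge z^{M-N}$ on $(0,1)$. The function $b=1/s$ is increasing and convex, with $b(0)=1$. Therefore, for $r\ge0$,
$$\Big|\frac{s(r)-s(r_i)}{1-s(r_i)}\Big|=s(r)\,\frac{|b(r_i)-b(r)|}{b(r_i)-b(0)}\ge s(r)\Big|1-\frac r{r_i}\Big| .$$
With $p(r)=\prod_i(1-r/r_i)$, we obtain
$$|\pi(s(r))|\ge s(r)^M|p(r)|\ge e^{-Tr}|p(r)|.$$
This proves the first inequality. The second follows from $\|\mathcal R\|=1/\mu_1$.

(b) The space $Y_N$ is spanned by $s(\mathcal A)^j\mathcal Rf$ for $1\le j\le N$, and $s(1/r)=(r/\tau)/(1+r/\tau)$. So every $w\in Y_N$ satisfies
$$f-w=p(\mathcal R)(I+\mathcal R/\tau)^{-N}f,\qquad \deg p\le N+1,\quad p(0)=1.$$
Now use $(1+r/\tau)^{-N}\ge e^{-Nr/\tau}$ and (2.7).

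(c) We use the deflation polynomial $q(r)=\prod_{k\le K}(1-\nu_kr)$, familiar from conjugate gradient theory [14]. At $r=1/\nu_i$ it vanishes if $i\le K$, and it lies in $(0,e^{-tr}]$ if $i>K$. Hence $\|p(\mathcal R)q(\mathcal R)f\|\le\|p(\mathcal R)e^{-t\mathcal R}f\|$ for every $p$. ∎

## 3 Application of the Lower Bounds

### 3.1 Elliptic Inverse Source Problems

The elliptic experiments of [1] use $\mathcal Au=-\nabla\cdot(a\nabla u)+cu$ on the unit square with Dirichlet conditions, where $a\ge1$ and $c\ge0$. Thus $\mu_1\ge2\pi^2$, also after a conforming finite element discretization. The parameters are $T=1$, $M=500$ and $n\le12$.

By Theorem 2.5, for exact data the first 14 of the 500 steps span a space that approximates $u$ and $f$ at least as well as $V_{pod}$. For the proposed source space, Theorem 2.8 gives $\operatorname{dist}(f,V^f_{pod})\ge0.95\,E_{n+2}(f)$.

For a constant source in a ball, the bounds become explicit.

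**Theorem 3.1.** *Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\le3$, and let $\mathcal A=-\Delta$ on $L^2(\Omega)$ with Dirichlet conditions. Let $f=1$, let the data be exact, and let $\tau\le1$.*

*(a) For either scheme and all $T$ and $M\ge n$,*
$$\operatorname{dist}(f,V^f_{pod})\ge\frac{\sqrt{d/2}\,\|f\|}{n+5+(T/2)^{1/3}} .$$
*For fixed $T$, backward Euler with $M=n$ attains this bound asymptotically as $n\to\infty$.*

*(b) For backward Euler and all $M\ge n$,*
$$\operatorname{dist}(f,V_{pod})\ge\frac{\sqrt{d/2}\,\|f\|}{n+6+\big((n+2)/(2\tau)\big)^{1/3}} .$$

*(c) For exact steps and fixed $T$, there are $C,c>0$ independent of $n$ such that*
$$\limsup_{M\to\infty}\ \operatorname{dist}(f,V_{pod})\le Ce^{-c\sqrt n}.$$

Parts (a) and (c) show that, with fine exact steps, the proposed extension can turn root-exponential convergence into convergence no faster than $1/n$. Part (b) shows that, at a fixed backward Euler step, no choice of horizon makes the original method converge faster than $1/n$ for this source.

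*Proof.* For $j\ge1$, $\mathcal R^jf$ is a polynomial of exact degree $j$ in $|x|^2$ that vanishes on $\partial\Omega$. Thus $E_l(f)$ is the least norm of a polynomial of degree at most $l$ in $|x|^2$ with boundary value 1.

The Jacobi polynomials $P_j^{(0,d/2-1)}(2|x|^2-1)$ are orthogonal in $L^2(\Omega)$. They have boundary value 1 and squared norm $d\|f\|^2/(4j+d)$. Consequently,
$$\frac{E_l(f)^2}{\|f\|^2}=\Big(\sum_{j=0}^l\frac{4j+d}{d}\Big)^{-1}=\frac{d}{(l+1)(2l+d)}\ge\frac{d}{2(l+2)^2}.\tag{3.1}$$

The $\nu_k$ are the squares of the positive zeros of the Bessel function $J_{d/2-1}$, so $\nu_k\ge(k-\frac12)^2\pi^2$. Hence $\mu_1=\nu_1>2$, $N=n+2$, and $\nu_1+\dots+\nu_K\ge2K^3$. The lower bounds in (a) and (b) now follow from (3.1) and Theorem 2.8, with $K=\lceil(t/2)^{1/3}\rceil$ and with $t=T$ and $t=N/\tau$, respectively.

For backward Euler with $M=n$, the errors $f-v$ with $v\in V^f_{pod}$ are exactly the vectors $p(\mathcal R)(I+\tau\mathcal R)^{-n}f$ with $\deg p\le n$ and $p(0)=1$. So $\operatorname{dist}(f,V^f_{pod})\le E_n(f)$, and (3.1) completes (a).

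For (c) we use a standard dyadic argument for root-exponential decay; compare [5]. Let $k=\lfloor\sqrt n\rfloor$. The function $\tilde u_t=e^{-t\mathcal A}u$ has $k$th derivative of norm at most $k!\,t^{-k}\|u\|$. On each interval $[2^{-i}T,2^{1-i}T]$ with $1\le i\le k$, its midpoint Taylor polynomial of degree $k-1$ therefore has error at most $2^{-k}\|u\|$. The Taylor coefficients span a space $X_k$ of dimension at most $n$, and
$$\int_0^T\operatorname{dist}(\tilde u_t,X_k)^2\,dt\le C2^{-k}.$$
The snapshots are integrals and averages of $\tilde u_t$, so the optimality of POD gives $\rho\le C2^{-k}$ uniformly in $M$. Summing the difference quotients yields $\operatorname{dist}(y_j,V_{pod})\le C2^{-k/2}$ for $j\le M$.

For a grid point $0<h\le T/2$,
$$\frac{2\tilde u(h)-\tilde u(2h)}{h^2}=\Big(\frac{I-e^{-h\mathcal A}}{h\mathcal A}\Big)^2f .$$
We have $0\le1-\big((1-e^{-x})/x\big)^2\le\min(1,x)$ and $f\in H^{1/4}(\Omega)=D(\mathcal A^{1/8})$. It follows that
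$$\operatorname{dist}(f,V_{pod})\le C\big(h^{1/8}+h^{-2}2^{-k/2}\big).$$
Letting $h\to2^{-1-k/6}T$ as $M\to\infty$ proves (c). ∎

### 3.2 Fredholm Integral Equations of the First Kind

The integral operator in [1] has kernel $\exp(-|x-y|^2/\sigma^2)$ on the unit square, with $\sigma=0.05$. It is compact and self-adjoint. It is positive definite because the Gaussian has a positive Fourier transform. Young's inequality gives $\|\mathcal R\|\le\pi\sigma^2$, so $\mu_1>127$.

Take $T=1$, $M=400$ and $n\le12$, as in [1]. For every source with exact data, the first 14 snapshots again approximate $u$ and $f$ at least as well as $V_{pod}$, and
$$\operatorname{dist}(f,V^f_{pod})\ge0.99\,E_{n+2}(f).$$
Theorem 2.5 also applies with $N=n+2$ to any symmetric positive definite discretization of norm at most $1/(1+\tau)$.

## 4 Examples

The first example shows that the number $n+2$ in (2.6) cannot be lowered, even if a constant factor is allowed.

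**Example 4.1.** *Let $n\ge2$ be even and let $C>0$. There is a finite-dimensional problem with exact data, backward Euler steps and $\mu_1\ge1+\tau$, together with a vector $v\in V_{pod}$, such that no $w\in Y_{n+1}$ satisfies*
$$|(u-w,\phi_k)|\le C\,|(u-v,\phi_k)|\qquad\text{for all }k.$$

*Proof.* In eigencoordinates, $\tau G$ has entries $u_ku_l\,\Gamma(\mu_k,\mu_l)$, where $u_k=(u,\phi_k)$ and
$$\Gamma(\mu,\nu)=\tau\sum_{j=1}^M\Big[s(\mu)^js(\nu)^j+\frac{(1-s(\mu)^j)(1-s(\nu)^j)}{\mu\nu}\Big].$$
We first construct a combination $g$ of $n$ functions $\Gamma(\cdot,\nu)$ that equals 1 at $n+2$ points.

For large $\Lambda$, put $b_i=ib_1$ for $1\le i<n$, where $b_1>1$ is determined by
$$\sum_{i<n}\frac1{b_i}+\sum_{j\le n}\frac1{j\Lambda}=1.$$
Partial fractions give
$$F(x):=\frac{\prod_{j\le n}(1-x/(j\Lambda))}{x^2\prod_{i<n}(1+x/b_i)}=\sum_{i<n}\frac{\alpha_i}{x+b_i}-\frac1x+\frac1{x^2},$$
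where the $b_i$ and $\alpha_i$ stay bounded as $\Lambda\to\infty$. At $x_j=(j+\frac12)\Lambda$, for $0\le j\le n$, we have $(-1)^jF(x_j)\ge c\Lambda^{-n-1}$. The truncated Laplace transform
$$H(x)=\int_0^1\Big(\sum_{i<n}\alpha_ie^{-b_it}-1+t\Big)e^{-xt}\,dt$$
differs from $F(x)$ by $O(e^{-x})$ for $x\ge1$. Fix $\Lambda\ge2$ so large that $(-1)^jH(x_j)>0$ for $0\le j\le n$.

Choose $0<\eta<\min_j|H(x_j)|$, and then choose $x_{n+1}>x_n$ with $H(x_{n+1})<\eta$. Since $n$ is even, $H-\eta$ alternates in sign at $x_0,\dots,x_{n+1}$ and is negative at $x_{n+1}$.

For fixed $T$ and $x$, as $M\to\infty$,
$$T\,\Gamma\Big(\frac xT,\frac{b_i}T\Big)\to T^2\int_0^1e^{-(b_i+x)t}dt+O(T^4),\qquad \tau^{-2}\,\Gamma\Big(\frac xT,\tau^{-2}\Big)\to1+T^2\int_0^1(1-t)e^{-xt}dt .$$
Define
$$g(\mu)=(1+\eta T^2)\,\tau^{-2}\,\Gamma(\mu,\tau^{-2})-T\sum_{i<n}\alpha_i\,\Gamma(\mu,b_i/T).$$
Then $1-g(x/T)\to T^2(H(x)-\eta)+O(T^4)$. Fix a small $T\le\frac12$, and then a large $M\ge n$ with $\tau^{-2}>b_{n-1}/T$, so that $1-g(x_j/T)$ has the sign of $H(x_j)-\eta$ for $0\le j\le n+1$. Since $1-g(\mu)\to1$ as $\mu\to\infty$, the function $1-g$ has $n+2$ distinct zeros $\zeta_1,\dots,\zeta_{n+2}>2$.

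On $\mathbb R^{2n+2}$, take
$$\mathcal A=\operatorname{diag}\big(b_1/T,\dots,b_{n-1}/T,\tau^{-2},\zeta_1,\dots,\zeta_{n+2}\big),\qquad u=(\underbrace{1,\dots,1}_{n},\varepsilon,\dots,\varepsilon).$$
All eigenvalues exceed $2>1+\tau$. At $\varepsilon=0$, $G$ has rank $n$. So as $\varepsilon\to0$, the POD projection $P_\varepsilon$ tends to the projection onto the first $n$ coordinates.

Let $\gamma$ consist of the $n$ coefficients of $g$, in the order of the first $n$ diagonal entries, followed by zeros. Set $v=\tau GP_\varepsilon\gamma\in V_{pod}$. Then
$$(u-v)_{n+j}/\varepsilon\ \to\ 1-g(\zeta_j)=0,\qquad 1\le j\le n+2.$$
For $w\in Y_{n+1}$, however, $(u-w)_{n+j}/\varepsilon=q(s(\zeta_j))$ for a polynomial $q$ with $\deg q\le n+1$ and $q(0)=1$. By Lagrange interpolation, $\max_j|q(s(\zeta_j))|$ has a positive lower bound independent of $q$ and $\varepsilon$. Taking $\varepsilon$ small proves the claim. ∎

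The second example shows that the loss caused by a long trajectory can be arbitrarily large.

**Example 4.2.** Use backward Euler and exact data with $n<L<\infty$. Fix $T$ and let $M\to\infty$. Then $\tau G$ converges to the Gramian of $\tilde u$ and $\tilde u_t$ on $[0,T]$, which has rank $L$. So $\rho$ has a positive limit, and Theorem 2.7 gives
$$\liminf_{M\to\infty}\ \operatorname{dist}(u,V_{pod})>0 .$$
The first $n$ snapshots span a space of the same dimension, and
$$\operatorname{dist}(u,Y_n)\le\|(I-Z)^nu\|\le\tau^n\|\mathcal A^nu\|\to0 .$$

## 5 Conclusion and Extensions

When $M=n$, the POD space is $Y_n$. Theorem 2.5 therefore says that, for exact data and a given step, the shortest trajectory is optimal up to three additional modes, or two when $\mu_1\ge1+\tau$. This holds for each source and in every norm $\|\mathcal A^a\cdot\|$. At a fixed horizon, the proposed source space can improve on a Krylov space of dimension $N$ only by the factor $e^{-T/\mu_1}$.

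Two questions are not settled here. First, Example 4.1 concerns the coefficientwise bound (2.6), and fewer than $n+2$ snapshots might suffice for the norm of $X$ alone. Second, for noisy data we compare only the attainable data misfits, not the errors of penalized reconstructions. A long trajectory may still help in that setting by filtering the noise.

## References

1. Z. Wei, T. Xiong, W. Zhang, Z. Zhang, *A pseudo-time data-driven framework for model reduction of linear operator equations*, arXiv:2607.28972, 2026.
2. W. Zhang, Z. Zhang, *A novel model reduction method to solve inverse problems of parabolic type*, arXiv:2406.02119, 2024.
3. K. Kunisch, S. Volkwein, *Galerkin proper orthogonal decomposition methods for parabolic problems*, Numer. Math. 90 (2001), 117–148.
4. B. Koc, S. Rubino, M. Schneier, J. R. Singler, T. Iliescu, *On optimal pointwise in time error bounds and difference quotients for the proper orthogonal decomposition*, SIAM J. Numer. Anal. 59 (2021), 2163–2196.
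5. L. Grubišić, D. Kressner, *On the eigenvalue decay of solutions to operator Lyapunov equations*, Systems Control Lett. 73 (2014), 42–47.
6. N. Walkington, F. Weber, Y. Zhang, *A new reduced order model of linear parabolic PDEs*, arXiv:2209.11349, 2022.
7. P.-A. Luneau, *On-the-fly reduced bases through the lens of augmented Krylov methods*, arXiv:2611.11129, 2026.
8. I. Borosh, C. K. Chui, P. W. Smith, *Best uniform approximation from a collection of subspaces*, Math. Z. 156 (1977), 13–18.
9. P. W. Smith, *An improvement theorem for Descartes systems*, Proc. Amer. Math. Soc. 70 (1978), 26–30.
10. F. R. Gantmacher, M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised ed., AMS Chelsea, 2002.
11. C. Grussler, T. Damm, R. Sepulchre, *Balanced truncation of k-positive systems*, arXiv:2006.13333, 2020.
12. S. Karlin, W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.
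13. G. Pólya, G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.
14. M. Hanke, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, 1995.
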